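# Randomized Summary Statistics That Make Credible Limits Exact Confidence Limits in Regular Scalar Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian and frequentist limits usually agree only asymptotically, and at an autoregressive unit root not even then. The usual remedy adjusts the prior. We instead choose the summary statistic on which the posterior is conditioned, and allow it to be randomized. Take a regular i.i.d. model with a scalar parameter in a compact interval, a continuous positive prior, and finitely many levels. We construct a summary whose posterior quantiles at those levels are exact confidence limits on a given interior interval, at every sufficiently large sample size. Its conditional mean has the efficient normal limit. Exactness costs nothing in first-order Bayes risk if and only if the prior is Jeffreys' on that interval. With nuisance parameters exactness can be impossible, but for infinitely smooth regular models and priors the interior coverage error can be made smaller than every power of the sample size, at all levels at once. For a Gaussian AR(1) with known variance and zero initial value, a prior depending on the sample size $n$ and a suitable summary give exact limits, in the same sense, across stationary, unit and explosive roots, with rate $n$ at unity. Under a uniform prior we find instead a sharp trade-off between coverage error and risk at unity.

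**Keywords:** conditional mean estimation, coverage, probability matching, summary statistic, unit root

**JEL Classification:** C11, C13, C22

## 1 Introduction

Credible limits are often read as confidence limits, and confidence limits as probability statements about the parameter. This paper studies when both readings can be literally correct, and what that costs.

Let $X_n$ be a sample of size $n$, let $\theta$ be a parameter with prior density $\pi$, and let $T_n$ be a summary of fixed dimension. Cheng, Gao and Phillips (2016) base inference on the conditional density $f_n(\theta|T_n)$ and its mean

$$E[\theta|T_n]=\int\theta f_n(\theta|T_n)\,d\theta. \tag{1.1}$$

They seek a repeated-sampling theory of these objects for independent, stationary and nonstationary data. Their theorems use the full likelihood and assume that the studentized maximum likelihood estimator is asymptotically normal, which fails at a unit root.

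Their formulation suggests a further question, because $T_n$ is ours to choose. Write $q_\alpha(T_n)$ for the posterior $\alpha$-quantile. Can $T_n$ be chosen, with little loss of information, so that

$$P_\theta\{\theta\le q_\alpha(T_n)\}=\alpha\,? \tag{1.2}$$

Earlier work on (1.2) conditions on all the data and varies the prior. Lindley (1958) showed that, with a scalar sufficient statistic, posterior and fiducial distributions coincide only in transformed location models. Severini, Mukerjee and Ghosh (2002) treated exact matching in group models. Welch and Peers (1963) showed that Jeffreys' prior gives error $O(n^{-1})$ for smooth continuous data, an order that improves only when the skewness of the score is constant. Peers (1965) and Tibshirani (1989) allowed nuisance parameters, and Rousseau (2000) studied discrete data. Datta and Mukerjee (2004) survey this theory. Müller and Norets (2016) and Duanmu, Roy and Smith (2023) proved that matching priors exist on finite and compact spaces, respectively. Their priors depend on the sample size and on one chosen level, and the credible sets are randomized or perturbed.

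For autoregressions, Sims and Uhlig (1991) showed that flat-prior and sampling inferences disagree at unity even asymptotically. Phillips (1991) argued for Jeffreys' prior, and Andrews (1993) constructed exact intervals that are not Bayesian.

Work on posteriors given a summary, including Clarke and Ghosh (1995), Li and Fearnhead (2018) and Frazier, Martin, Robert and Rousseau (2018), establishes first-order limits. The noisy summaries of Fearnhead and Prangle (2012) are calibrated on average over the prior, whereas (1.2) concerns each $\theta$. Kolotilin and Wolitzky (2024) study the design of signals to control posterior quantiles, without a coverage constraint.

We obtain three results, each on a compact interior range of the parameter of interest. To our knowledge they are new.

(i) In regular scalar i.i.d. models, a randomized summary makes (1.2) hold exactly at any finite set of levels for all large $n$, under any fixed continuous positive prior. We determine the smallest first-order Bayes risk compatible with this.

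(ii) For infinitely smooth regular models and priors, with nuisance parameters allowed, the error in (1.2) can be made $O(n^{-r})$ for every $r$, uniformly in $\alpha$. We characterize the priors for which this costs no first-order risk.

(iii) In the Gaussian AR(1) with known variance and zero initial value, a capped Jeffreys-type prior and a suitable summary give exactness at finitely many levels together with rate $n$ at unity. Under a uniform prior, no summary has both vanishing coverage error and testing risk $O(1/n)$ at unity. We find the constant in the trade-off.

Section 2 defines coverage and risk, and Section 3 states the general results. Section 4 explains their restrictions through examples. Section 5 treats the autoregression and Section 6 concludes. An appendix contains the proofs of the theorems.

## 2 Conditional inference given a summary

Let $\theta=(\psi,\lambda)$ range over a compact rectangle $\Theta=\Theta_1\times\Lambda\subset\mathbb R^d$, where the scalar $\psi$ is of interest. When $d=1$ we have $\psi=\theta$, and $\Lambda$ is omitted. Fix a nondegenerate compact interval $K$ in the interior of $\Theta_1$ and distinct levels $\alpha_1,\dots,\alpha_k\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_\alpha=\Phi^{-1}(\alpha)$ and $z_j=z_{\alpha_j}$.

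A *summary* is a function $T_n$ of $X_n$ and of an independent random variable with known law. The posterior given $T_n$ is always computed from the actual sampling law of $T_n$. Let $F(x|T_n)$ and $q_\alpha(T_n)$ be the posterior distribution function and quantile of $\psi$. Define

$$C_\alpha(\theta)=P_\theta\{\psi\le q_\alpha(T_n)\},\qquad
R_\alpha(x)=E\min\{(1-\alpha)F(x|T_n),\ \alpha(1-F(x|T_n))\}, \tag{2.1}$$

where $E$ and $P$ without a subscript include averaging over the prior.

The function $R_\alpha$ measures precision. It is the smallest value, over tests based on $T_n$, of

$$(1-\alpha)P(\psi\le x,\ \text{decide }\psi>x)+\alpha P(\psi>x,\ \text{decide }\psi\le x). \tag{2.2}$$

An optimal test decides $\psi>x$ when $q_\alpha\ge x$. Also, $2\int R_{1/2}(x)\,dx$ is the smallest mean absolute error of an estimator based on $T_n$. An elementary identity connects precision with coverage.

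**Lemma 1.** For every model, prior density and summary,

$$R_\alpha(x)=\int_{\psi\le x}\{C_\alpha(\theta)-\alpha\}\,\pi(\theta)\,d\theta. \tag{2.3}$$

*Proof.* Consider $E[(1\{\psi\le q_\alpha\}-\alpha)1\{\psi\le x\}]$. Conditioning on $\theta$ gives the right side. Conditioning on $T_n$ gives $E[\min\{F(x|T_n),\alpha\}-\alpha F(x|T_n)]=R_\alpha(x)$. ∎

Correct coverage on $K$ therefore forces $R_\alpha$ to be constant on $K$. This yields our lower bounds, and for $d=1$ it also tells us what to construct.

## 3 Asymptotic properties

The first theorem has $d=1$ and assumes neither independence nor stationarity. The prior $\pi_n$ may depend on $n$. Let $s_n$ be a continuous positive function, to be thought of as a standard error, and set

$$u=g_n(\theta)=\int^\theta\frac{dx}{s_n(x)},\qquad \Theta_n=g_n(\Theta),\qquad K_n=g_n(K),\qquad w_n=\pi_ns_n .$$

Thus $w_n$ is the prior density of $u$. In Assumption 1 all functions have argument $u$, and a dot denotes $d/du$.

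**Assumption 1.** (i) There is a real summary $Y_n$ such that $Z_n=Y_n-u\to_D N(0,1)$ uniformly on $\Theta_n$, and $\limsup_n\sup_uE_u|Z_n|^p<\infty$ for every $p>0$.

(ii) The functions $u\mapsto E_uh(Y_n)$, $|h|\le1$, are differentiable. Their derivatives have a modulus of continuity that does not depend on $h$ or $n$.

(iii) The distance from $K_n$ to the boundary of $\Theta_n$ tends to infinity. For $f=s_n$ and $f=w_n$, we have $0<f(u')\le Cf(u)(1+|u-u'|)$, and $f(u')/f(u)\to1$ uniformly over $|u-u'|\le1$. The derivative $\dot w_n$ is Lipschitz, and $\operatorname{ess\,sup}(|\dot w_n|+|\ddot w_n|)/w_n\to0$.

No rate in the central limit theorem is required, and the data may be discrete. Below, $W$ is the Wasserstein distance of order one and $\vartheta$ is a draw from the posterior.

**Theorem 1.** For each $\eta\in(0,1)$ there are constants $c_j\in[\phi(z_j),(1+\eta)\phi(z_j)]$, depending only on $\eta$ and the levels, with the following property. Under Assumption 1 there are summaries $T_n$ with three coordinates such that, for all large $n$, all $j$, and everywhere on $K$,

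$$R_{\alpha_j}=c_jw_n,\qquad C_{\alpha_j}=\alpha_j+c_j\,\dot w_n/w_n. \tag{3.1}$$

Moreover,

$$\limsup_n\ \sup_{\theta\in K}\ E_\theta\,W\Big(\mathcal L\Big\{\frac{\vartheta-\theta}{s_n(\theta)}\,\Big|\,T_n\Big\},\ N(Z_n,1)\Big)\le4\eta. \tag{3.2}$$

There is no remainder in (3.1). In particular, coverage is exact when $\pi_ns_n$ is constant. Since $W$ bounds differences of means, (3.2) also controls the conditional mean (1.1).

We next consider a fixed prior and independent observations.

**Assumption 2.** The observations are i.i.d. with density $f(x;\theta)$, continuous in $\theta$. On an open neighbourhood of $\Theta$ the model is identifiable and continuously differentiable in quadratic mean, with nonsingular information $I(\theta)$. The prior density $\pi$ is continuous and positive on $\Theta$.

**Assumption 3.** The functions $\pi(\theta)$, $I(\theta)$ and $P_\theta(A)$, for every event $A$ concerning one observation, are infinitely differentiable on a neighbourhood of $\Theta$.

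Define

$$\sigma^2(\theta)=(I(\theta)^{-1})_{11},\qquad v(\psi)=\int_\Lambda\pi(\psi,\lambda)\sigma(\psi,\lambda)\,d\lambda,\qquad v^*=\max_Kv .$$

For $d=1$ this means $v=\pi/\sqrt I$. In that case Assumption 2 provides an estimator $\hat\theta_n$ such that $\sqrt n(\hat\theta_n-\theta)/\sigma(\theta)$ converges to $N(0,1)$, with all moments, uniformly on $\Theta$. A Bayes estimator on a slightly larger interval has this property (Ibragimov and Has'minskii, 1981, Section III.3).

**Theorem 2.** Let $d=1$ and let Assumption 2 hold. There are summaries $T_n$ with four coordinates such that:

(i) $C_{\alpha_j}(\theta)=\alpha_j$ for all $j$, all $\theta\in K$ and all large $n$.

(ii) Uniformly on $K$, the posterior law of $\sqrt n(\vartheta-\hat\theta_n)/\sigma(\theta)$ converges to $N(0,1)$ in the distance $W$, in $P_\theta$-probability. Hence $\sqrt n(E[\theta|T_n]-\theta)\to_DN(0,I(\theta)^{-1})$.

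(iii) $\sqrt nR_{\alpha_j}\to\phi(z_j)v^*$ on $K$.

**Theorem 3.** Let $d\ge1$ and let Assumptions 2 and 3 hold. There are summaries $T_n$ with two coordinates such that:

(i) $\sup_{0<\alpha<1}\sup_{\theta\in K\times\Lambda}|C_\alpha(\theta)-\alpha|=O(n^{-r})$ for every $r$.

(ii) $\sqrt n(E[\psi|T_n]-\psi)\to_DN\big(0,\{\sigma(\theta)v^*/v(\psi)\}^2\big)$ uniformly on $K\times\Lambda$.

(iii) $\sqrt nR_\alpha\to\phi(z_\alpha)v^*$ uniformly on $K$, for every $\alpha$.

The limiting risk in these two theorems cannot be lowered.

**Theorem 4.** Under the assumptions of Theorem 2 or of Theorem 3:

(i) If $T_n=X_n$, then $\sqrt nR_\alpha(x)\to\phi(z_\alpha)v(x)$ for each $x\in K$.

(ii) If any summaries satisfy $\sup_{K\times\Lambda}|C_\alpha-\alpha|=o(n^{-1/2})$ at some level $\alpha$, then $\liminf_n\sqrt n\inf_KR_\alpha\ge\phi(z_\alpha)v^*$.

Agreement between the two kinds of limit is thus free in first-order risk exactly when $v$ is constant on $K$. For $d=1$ this selects Jeffreys' prior. For $d>1$ any smooth positive conditional prior of $\lambda$ given $\psi$ will do, provided the marginal prior of $\psi$ is proportional to $1/E[\sigma(\theta)|\psi]$ on $K$. This condition takes the place of the partial differential equation of Peers (1965).

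For other priors, parts (ii) and (iii) of Theorem 2 are compatible because the summary is much coarser on an event of vanishing probability. That event affects the risk but not the limit law.

## 4 Examples

Lemma 1 already shows why $K$ must be interior: $R_\alpha$ vanishes at the endpoints of $\Theta_1$, so exactness up to an endpoint would require error-free tests. The following examples explain the other restrictions.

**Example 1 (all levels).** Suppose that the sampling laws are mutually absolutely continuous and $\pi>0$. Then $F(x|T_n)>0$ almost surely for $x\in K$. Dominated convergence gives $R_\alpha(x)/\alpha\to P(\psi>x)$ as $\alpha\downarrow0$. The limit is not constant on $K$, so no summary is exact at every level.

**Example 2 (randomization).** For Bernoulli data with $\Theta\subset(0,1)$, Theorem 2 applies. A nonrandomized summary gives finitely many values of $q_\alpha$, and $C_\alpha$ jumps at each of them. Exactness would exclude these values from the interior of $K$. The coverage there would then be the probability of one fixed event, a polynomial in $\theta$ identically equal to $\alpha$. But that polynomial equals $0$ or $1$ at $\theta=0$.

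**Example 3 (nuisance parameters).** Observe pairs of independent Bernoulli variables with means $\lambda$ and $\psi+e^{-\lambda}$. Use the uniform prior on a rectangle where both means lie in $(0,1)$. Theorem 3 applies.

Suppose that $C_\alpha=\alpha$ on $K\times\Lambda$. For $x\in K$, the quantity $P_\theta(q_\alpha\ge x)-\alpha$ is a polynomial in the two means. It vanishes on the transcendental arc $\psi=x$, hence everywhere. By (2.2), $R_\alpha(x)=\alpha(1-\alpha)$. Yet a test that ignores the data has smaller risk unless $P(\psi\le x)=\alpha$. No summary is therefore exact, for any $n$.

## 5 Application

Consider

$$y_t=\rho y_{t-1}+e_t,\qquad y_0=0,\qquad e_t\ \text{i.i.d. }N(0,1),\qquad t=1,\dots,n. \tag{5.1}$$

Let $\Theta\subset(-1,\infty)$ be a compact interval, and let $K$ contain $1$ in its interior. For $S>0$ put

$$\sigma_{n,S}^2(\rho)=\max\{(1-\rho^2)/n,\ S^2/n^2\}.$$

**Theorem 5.** (i) For every $\epsilon>0$ there is a constant $S$ such that the following holds for all large $n$. Under the prior proportional to $1/\sigma_{n,S}$, some summary satisfies $C_{\alpha_j}(\rho)=\alpha_j$ for all $j$ and all $\rho\in K$, and

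$$\sup_{\rho\in K}W\Big(\mathcal L_\rho\Big\{\frac{E[\rho|T_n]-\rho}{\sigma_{n,S}(\rho)}\Big\},\ N(0,1)\Big)\le\epsilon. \tag{5.2}$$

(ii) Let the prior be uniform on $\Theta$, with density $\pi_0$. Fix $\alpha$, and let $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$. Taking the infimum over all summaries,

$$\inf\Big\{R_\alpha(1):\ \sup_K|C_\alpha-\alpha|\le\epsilon_n\Big\}=(1+o(1))\,\frac{\pi_0\,\phi(z_\alpha)^2}{2n\epsilon_n}. \tag{5.3}$$

In (i), the conditional mean has the efficient scale at each fixed stationary root and mean absolute error $O(1/n)$ for $\rho\ge1$. It does not attain the exponential rate available for explosive roots. The prior is the stationary Jeffreys prior $(1-\rho^2)^{-1/2}$, capped at $\sqrt n/S$ and held constant thereafter. Like the prior of Phillips (1991), it gives heavy weight to explosive values.

In (ii), $R_\alpha(1)$ is the Bayes risk of deciding whether the process is explosive. Since $\epsilon_n$ may decrease arbitrarily slowly, (5.3) shows that the full sample has risk $O(1/n)$. It also shows that no summary with vanishing coverage error keeps that order. The disagreement described by Sims and Uhlig (1991) can thus be removed under a flat prior, but only at the price (5.3). This covers the $U(0.9,1.1)$ prior used by Cheng, Gao and Phillips (2016).

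## 6 Conclusions

Choosing the summary statistic gives exact agreement of Bayesian and frequentist limits in regular scalar models, at finitely many levels and on an interior interval. In smooth models with nuisance parameters it gives agreement to all orders. The prior determines the cost, including at a Gaussian unit root.

The summaries are randomized, and we give no numerical bound on the sample size from which exactness holds. We do not know whether Theorem 2 extends to a whole compact interval of levels.

## Appendix

Throughout, $N$ is an independent standard normal variable, drawn afresh for each use. The letters $c,C$ denote positive constants that do not depend on $n$.

### Proof of Theorem 1

We add a little noise to $Y_n$ and then reveal a weak extra signal that moves only one of the $k$ posterior quantiles. Changing the frequencies of this signal alters the risk but leaves each posterior unchanged, which lets us solve for the required risk. Describing a signal through integrals of positive parts is a device from information design; see Gentzkow and Kamenica (2016).

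Work in the coordinate $u$, drop the subscript $n$ from $Y,w,s$, and extend $w$ by zero. Constants may depend on $\eta$ and the levels. Let $B=[t_-,t_+]$ have its endpoints midway between those of $K_n$ and $\Theta_n$. Limits below are uniform in $t\in B$ and in bounded $x$. "Near $K_n$" means within an arbitrary fixed distance of $K_n$.

**Step 1: local limits.** For bounded continuous $h$, Assumption 1(i) gives

$$E_{t+x}h(Y-t)\to Eh(x+N). \tag{A.1}$$

The $x$-derivatives converge too, since Assumption 1(ii) makes them uniformly close to difference quotients.

For a Schwartz function $h$, define

$$A^h(t,x)=\frac1{w(t)}\int_{-\infty}^{t+x}E_uh(Y-t)\,w(u)\,du,\qquad D_i^h(t,x)=A^h(t,x)-\alpha_iA^h(t,\infty).$$

The moment bounds give $|E_uh(Y-t)|\le C_p(1+|u-t|)^{-p}$ for every $p$. By Assumption 1(iii), (A.1) and dominated convergence,

$$D_i^h(t,x)\to\bar D_i^h(x)=\int h(y)\{\Phi(x-y)-\alpha_i\}\,dy, \tag{A.2}$$

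together with the first two $x$-derivatives. Direct differentiation gives

$$\partial_tA^h=\partial_xA^h-A^{h'}-\{\dot w(t)/w(t)\}A^h,$$

where the first term is absent at $x=\infty$. The limits of the first two terms cancel, and the last term tends to zero. Therefore

$$\partial_tD_i^h(t,x)\to0. \tag{A.3}$$

**Step 2: the summary.** Let $h_0$ be the $N(0,\eta^2)$ density and let $\kappa=(1+\eta^2)^{1/2}$. Then $\bar D_i^{h_0}(x)=\Phi(x/\kappa)-\alpha_i$. By (A.2), (A.3) and the implicit function theorem, the unique zero $x_i(t)$ of $D_i^{h_0}(t,\cdot)$ satisfies $x_i(t)\to\kappa z_i$ and $x_i'(t)\to0$.

The functions $y\mapsto\Phi(\kappa z_i-y)-\alpha_i$ are linearly independent, because their derivatives are distinct translates of a Gaussian. Choose $h_1,\dots,h_k\in C_c^\infty$ with $\bar D_i^{h_l}(\kappa z_i)=1\{i=l\}$.

The matrix $\Gamma(t)$ with entries $\Gamma_{il}=D_i^{h_l}(t,x_i(t))$ tends to the identity, and $\Gamma'(t)\to0$. Put $h_{j,t}=\sum_l(\Gamma(t)^{-1})_{lj}h_l$, so that

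$$D_i^{h_{j,t}}(t,x_i(t))=1\{i=j\}. \tag{A.4}$$

Fix $\bar a>0$ with $\bar a\sum_{l\ge1}|h_l|\le h_0/4$. For large $n$ and $|a|\le\bar a$, the function $h_{j,t,a}=h_0+ah_{j,t}$ lies between $h_0/2$ and $3h_0/2$.

Let $\mu_{j,t}$ be positive probability densities on $[-\bar a,\bar a]$ with mean zero, to be specified. Draw $t=Y+\eta N$. If $t>t_+$ or $t<t_-$, report only $T=+\infty$ or $T=-\infty$. Otherwise draw $j$ uniformly from $\{1,\dots,k\}$, draw $a$ from the density

$$\mu_{j,t}(a)\,h_{j,t,a}(Y-t)/h_0(Y-t),$$

and report $T=(t,j,a)$. On $t\in B$ the joint density of $(u,T)$ is

$$k^{-1}\mu_{j,t}(a)\,w(u)\,E_uh_{j,t,a}(Y-t). \tag{A.5}$$

In particular, the posterior given $T$ does not depend on $\mu$.

Write $d_j=D_j^{h_0}$ and $G_j=D_j^{h_{j,t}}$. Given $(t,j,a)$, (A.4) shows that $q_{\alpha_i}=t+x_i(t)$ for $i\ne j$. The remaining quantile is $q_{\alpha_j}=t+\xi_j(t,a)$, where $\xi_j$ is the unique zero of $(d_j+aG_j)(t,\cdot)$. As before, $\xi_j$ converges to a bounded function of $a$ alone, and $\partial_t\xi_j\to0$, uniformly in $a$.

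Finally, $P(T=+\infty)\ge cw(t_+)$. Hence the posterior density satisfies

$$f(u|T=+\infty)\le C_p(1+t_+-u)^{-p},\qquad u\le t_+. \tag{A.6}$$

All $k$ quantiles given $T=+\infty$ therefore exceed $t_+-C$. The symmetric statements hold for $T=-\infty$.

**Step 3: the risk for uniform $\mu$.** Take $\mu_{j,t}=1/(2\bar a)$, and write $R_j^0,C_j^0$ for risk and coverage at level $\alpha_j$. Let $\tau_a$ be the inverse of $t\mapsto t+\xi_j(t,a)$, which is increasing on $B$. For $u$ near $K_n$,

$$H(u',u):=P_{u'}(q_{\alpha_j}\ge u)=E_{u'}\Phi\Big(\frac{Y-\tau_0(u)}\eta\Big)+\frac1{2\bar ak}\int_{-\bar a}^{\bar a}\int_{\tau_a(u)}^{\tau_0(u)}E_{u'}h_{j,t,a}(Y-t)\,dt\,da,$$

where the inner integral is oriented. Here $\tau_a(u)-u$ converges and $\dot\tau_a\to1$. Apply (A.1) and its differentiated form. Along any sequence $u_n$ near $K_n$,

$$H(u_n+x,u_n+x')\to\bar H(x-x'),$$

together with both first partial derivatives. The limit $\bar H(x)$ is the power function of a randomized test based on one $N(x,1)$ observation. It depends only on $\eta$, $j$ and the levels. Since $C_j^0(u)=H(u,u)$, we obtain $C_j^0\to\bar H(0)$ and $\dot C_j^0\to0$ uniformly near $K_n$.

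The event $q_{\alpha_j}\ge u$ implies $t\ge u-C$, and its complement implies $t\le u+C$. The moment bounds therefore justify dominated convergence in (2.2):

$$\frac{R_j^0(u)}{w(u)}\to c_j:=(1-\alpha_j)\int_{-\infty}^0\bar H+\alpha_j\int_0^\infty(1-\bar H).$$

The smallest value of this expression over all tests in the normal model is

$$\int\min\{(1-\alpha_j)\Phi(-y),\ \alpha_j\Phi(y)\}\,dy=\phi(z_j). \tag{A.7}$$

Comparison of $R_j^0$ with the risk of the test $1\{t+\kappa z_j\ge u\}$ gives $c_j\le\kappa\phi(z_j)$. So $c_j$ lies in the stated range.

Apply Lemma 1 on $[u,u+1]$ and divide by $w(u)$. In the limit this gives $\bar H(0)=\alpha_j$. Lemma 1 also gives $\dot R_j^0=w(C_j^0-\alpha_j)$. Consequently $e_j=R_j^0-c_jw$ has a Lipschitz derivative near $K_n$, and there

$$\operatorname{ess\,sup}\ (|e_j|+|\dot e_j|+|\ddot e_j|)/w\to0. \tag{A.8}$$

**Step 4: removing $e_j$.** By (A.2) there is a fixed small interval $J_j$ around $\kappa z_j$ on which, for large $n$, we have $G_j\ge1/2$ and the function $r_j=-d_j/G_j$ satisfies

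$$|r_j|\le\bar a/2,\qquad\partial_xr_j\le-c .$$

The first two $x$-derivatives of $G_j$ and $r_j$ are bounded on $J_j$. Choose a smooth $\chi_j$, supported in the interior of $J_j$, with integral one.

Fix $L>1+\max_j\sup_{x\in J_j}|x|$. For $t$ within distance $L$ of $K_n$, define $\Psi_{j,t}$ by

$$\Psi_{j,t}(r_j(t,x))=\frac{k\,e_j(t+x)\,\chi_j(x)}{w(t)\,G_j(t,x)},\qquad x\in J_j, \tag{A.9}$$

and let it vanish outside $r_j(t,J_j)$. For other $t$ put $\Psi_{j,t}=0$. Each $\Psi_{j,t}$ has a Lipschitz derivative and compact support in $(-\bar a,\bar a)$. By (A.8), $\|\Psi_{j,t}''\|_\infty\to0$ uniformly. For large $n$,

$$\mu_{j,t}=1/(2\bar a)+\Psi_{j,t}''$$

is therefore a positive probability density with mean zero. This is our final choice.

We have $R_{\alpha_i}(u)=(1-\alpha_i)\int_{-\infty}^uw-E(F(u|T)-\alpha_i)_+$. By (A.5), the change of $\mu$ lowers this risk by

$$\frac1k\sum_j\int w(t)\int\big\{D_i^{h_{j,t,a}}(t,u-t)\big\}_+\Psi_{j,t}''(a)\,da\,dt. \tag{A.10}$$

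For $j\ne i$, the expression in braces has the sign of $u-t-x_i(t)$, whatever $a$ is. Its positive part is affine in $a$, so its integral against $\Psi''_{j,t}$ is zero.

For $j=i$, put $x=u-t$ and use

$$\int(d+aG)_+\Psi''(a)\,da=|G|\,\Psi(-d/G),$$

with value zero if $G=0$. If $x\notin J_i$, then $-d_i/G_i$ cannot belong to $r_i(t,J_i)$, because $d_i+aG_i$ has only one zero for each $|a|\le\bar a$. Such $x$ contribute nothing. For $x\in J_i$ we use (A.9). Thus, for $u$ within distance one of $K_n$, (A.10) equals

$$\int e_i(u)\chi_i(u-t)\,dt=e_i(u).$$

It follows that $R_{\alpha_i}=c_iw$ there.

Lemma 1 now gives the coverage formula in (3.1) almost everywhere. The law of $T$ is continuous in $u$ in total variation, by Assumption 1(ii), and $q_{\alpha_i}$ has no atom near $K_n$. So $C_{\alpha_i}$ is continuous there and the formula holds everywhere on $K_n$.

**Step 5: the posterior.** Put $u^*=g_n(\vartheta)$. By Step 1, the law of $u^*-t$ given $(t,j,a)$ has bounded moments of each order. It converges in $W$, uniformly, to $N(0,1)$ convolved with a density proportional to $h_0+ah_j$. That density is at most $3h_0$, so its first absolute moment is at most $3\eta$. Since $t-u=Z_n+\eta N$, on $t\in B$ we have

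$$W\big(\mathcal L(u^*-u|T),N(Z_n,1)\big)\le\eta|N|+3\eta+o(1).$$

For $u\in K_n$ the event $t\notin B$ has probability tending to zero. On $T=+\infty$ we have $u^*-u\le2|t-u|$ by the choice of $B$, and (A.6) controls the lower tail of $u^*-u$. The case $T=-\infty$ is symmetric. Hence $u^*-u$ has uniformly bounded moments under $P_u$, and $t\notin B$ contributes $o(1)$ to the expected distance.

Finally,

$$\frac{\vartheta-\theta}{s(\theta)}=\int_u^{u^*}\frac{s(u')}{s(u)}\,du'$$

differs from $u^*-u$ by $o_P(1)$ and is bounded in absolute value by $C(1+|u^*-u|)^2$. The difference therefore vanishes in mean, which proves (3.2). ∎

### Proof of Theorem 2

Let $\Pi$ be the prior distribution function. Take a smooth function $\omega$ on $[0,1]$ with $\omega(\Pi)\ge v$. Put $s=\omega(\Pi)/\pi$, extended by constants outside $\Theta$, and define

$$s_n=s/\sqrt n,\qquad Y_n=g_n(\hat\theta_n)+\{1-\sigma^2(\hat\theta_n)/s^2(\hat\theta_n)\}_+^{1/2}N.$$

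Assumption 1(i) follows from the properties of $\hat\theta_n$. Since $w_n=n^{-1/2}\omega(\Pi)$ and $d\Pi/du=w_n$, we have $\dot w_n/w_n=n^{-1/2}\omega'(\Pi)$ and $\ddot w_n/w_n=O(1/n)$. Assumption 1(iii) follows.

For Assumption 1(ii), write $a_\theta=\sqrt{f(\cdot\,;\theta)}$ and $A_\theta=a_\theta^{\otimes n}$, with primes for $L^2$ derivatives. Let $|\theta-\beta|\le\delta/\sqrt n$ with $\delta\le1$. Then $\langle a_\theta,a_\beta\rangle=1-O(\delta^2/n)$ and $\langle a'_\theta,a_\beta\rangle=O(\delta/\sqrt n)$. It follows that $\|A_\theta-A_\beta\|\le C\delta$ and

$$n^{-1}\langle A'_\theta,A'_\beta\rangle=\langle a'_\theta,a'_\beta\rangle\langle a_\theta,a_\beta\rangle^{n-1}+(n-1)\langle a'_\theta,a_\beta\rangle\langle a_\theta,a'_\beta\rangle\langle a_\theta,a_\beta\rangle^{n-2}=\langle a'_\theta,a'_\beta\rangle+O(\delta^2).$$

Thus $n^{-1}\|A'_\theta-A'_\beta\|^2\le\|a'_\theta-a'_\beta\|^2+C\delta^2$. The $u$-derivative of $E_uh(Y_n)$ is $2s(\theta)\langle\tilde hA_\theta,n^{-1/2}A'_\theta\rangle$, where $\tilde h=E[h(Y_n)|X_n]$. It therefore has the required modulus of continuity.

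Theorem 1 gives a summary $T_n[\omega]$ satisfying, on $K$,

$$R_{\alpha_j}=c_jn^{-1/2}\omega(\Pi),\qquad C_{\alpha_j}=\alpha_j+c_jn^{-1/2}\omega'(\Pi). \tag{A.11}$$

The constants $c_j$ do not depend on $\omega$.

Choose $\omega_1$ with $v<\omega_1(\Pi)<(1+\eta)v$, and put $M=\max_K\omega_1(\Pi)$. On $\Pi(K)$ define $\omega_2$ by $(1-\eta)\omega_1+\eta\omega_2=M$. There $\omega_2\ge M>v^*$, so $\omega_2$ has a smooth extension with $\omega_2(\Pi)\ge v$.

Independently of the data, draw $b=1$ with probability $1-\eta$ and $b=2$ otherwise. Report $(b,T_n[\omega_b])$. Risk and coverage are the corresponding averages of (A.11). On $K$ they equal $c_jM/\sqrt n$ and $\alpha_j$.

On $b=1$, the variables $Z_n$ and $\sqrt n(\hat\theta_n-\theta)/\sigma(\theta)$ differ by at most $C\sqrt\eta+o(1)$ in mean, with an absolute constant $C$. By (3.2), the expected distance in (ii), given $b=1$, obeys a bound of the same form. Letting $\eta=\eta_n\downarrow0$ slowly enough proves all three parts. ∎

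### Proof of Theorem 3

We first show that a normal location experiment can be simulated to any polynomial accuracy. The method is the familiar recursive cancellation of Edgeworth terms, applied here to the law of the added noise.

**Lemma 2.** Let $\hat p$ be the relative frequencies in $n$ multinomial trials with probabilities $p\in\mathbb R^m$, and let $\Sigma=\operatorname{diag}(p)-pp^\top$. Let $G$ be smooth, and suppose that $V=\nabla G^\top\Sigma\nabla G\le1-\delta$ on a set $\mathcal P$, where $\delta>0$. For each $r$ there is a randomized statistic $Y$ whose law is within $Cn^{-r}$ of $N(\sqrt nG(p),1)$ in total variation for all $p\in\mathcal P$. The constant depends only on $r,m,\delta$ and bounds for finitely many derivatives of $G$.

*Proof.* Put $\varepsilon=n^{-1/2}$ and $x=(\hat p-p)/\varepsilon$. Let $\tau(p)\ge\delta/2$ be a smooth function of $V(p)$ that equals $1-V$ when $V\le1-\delta$. Fix an integer $J$. Add to $\sqrt nG(\hat p)$ a noise whose signed density has Fourier transform

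$$e^{-\tau(\hat p)\xi^2/2}\sum_{j<J}\varepsilon^jQ_j(i\xi;\hat p).$$

Here $Q_0=1$, and the other $Q_j$ are real polynomials with smooth coefficients, to be chosen. After centring at $\sqrt nG(p)$, the resulting signed law has transform

$$\Xi(\xi)=E_p\Big[\exp\Big\{i\xi\,\frac{G(p+\varepsilon x)-G(p)}\varepsilon-\frac{\tau(p+\varepsilon x)\xi^2}2\Big\}\sum_{j<J}\varepsilon^jQ_j(i\xi;p+\varepsilon x)\Big].$$

Expand the integrand in $\varepsilon$ with $x$ fixed. Each coefficient is a polynomial in $(x,i\xi)$, smooth in $p$, multiplied by $\exp\{i\xi\nabla G^\top x-\tau(p)\xi^2/2\}$. Since $x$ has bounded moments, the expected remainder is at most

$$C\varepsilon^J(1+|\xi|)^Ce^{-\delta\xi^2/4}. \tag{A.12}$$

Let $\mathcal K_p$ be the cumulant generating function of one centred trial. For a multi-index $\beta$ and $|\zeta|\le\varepsilon^{-1/4}$, the quantity $E_p[x^\beta e^{i\zeta^\top x}]$ is obtained by differentiating $\exp\{\varepsilon^{-2}\mathcal K_p(i\varepsilon\zeta)\}$ in $\zeta$. Taylor expansion expresses it as $e^{-\zeta^\top\Sigma\zeta/2}$ times a polynomial in $(\varepsilon,i\zeta,p)$, with error $O(\varepsilon^J(1+|\zeta|)^C)$. For larger $|\zeta|$ this error bound holds trivially after increasing $C$. Up to an error of the form (A.12), therefore,

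$$\Xi(\xi)=e^{-(\tau+V)\xi^2/2}\Big[1+\sum_{j=1}^{J-1}\varepsilon^j(Q_j+U_j)(i\xi;p)\Big].$$

Each $U_j$ is a real polynomial with smooth coefficients, determined by $G,\tau,Q_1,\dots,Q_{j-1}$.

Set $Q_j=-U_j$ recursively. Evaluation at $\xi=0$ shows inductively that $Q_j(0;p)=0$ for $j\ge1$, so the signed noise density has mass one. By Fourier inversion, for $p\in\mathcal P$ the centred signed density differs from $\phi$ by $O(\varepsilon^J)$ uniformly. Integrate over $[-1/\varepsilon,1/\varepsilon]$ and use bounded absolute moments outside it. The $L^1$ error is $O(\varepsilon^{J-1})$.

The noise density is a normal density multiplied by $1+O(\varepsilon(1+|y|)^C)$. Its negative part thus has mass $O(\varepsilon^J)$. Replace it by its normalized positive part and take $J\ge2r+1$. ∎

Now fix a small $\eta>0$.

**Step 1: grouping the data.** Work on a compact rectangle slightly larger than $\Theta$. A finite partition of the sample space, with cell probabilities $p_b(\theta)$, has information $\sum_{p_b>0}\nabla p_b\nabla p_b^\top/p_b$. This is the variance of the conditional expectation of the score. It increases under refinement and is lower semicontinuous in $\theta$.

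Approximate the score by simple functions and use compactness. This gives one partition whose information exceeds $(1-\eta)I(\theta)$ everywhere. The map $p$ is then an immersion, so it separates all sufficiently close pairs of parameters. By identifiability and compactness, finitely many further refinements separate the remaining pairs. Hence we may assume that $p$ is a smooth embedding.

Let $Dp$ be its Jacobian and put $\Omega=\operatorname{diag}\{1/(p_b+\delta_0)\}$. By monotone convergence and compactness, $Dp^\top\Omega Dp>(1-\eta)I$ for some $\delta_0>0$. On a tubular neighbourhood of $p(\Theta)$, the equation

$$Dp(\theta)^\top\Omega(\theta)\{q-p(\theta)\}=0$$

defines a smooth map $\theta=\beta(q)$ with $\beta(p(\theta))=\theta$. Extend it smoothly to all $q$. Its derivative at $p(\theta)$ is $(Dp^\top\Omega Dp)^{-1}Dp^\top\Omega$. Since $\Sigma\le\Omega^{-1}$, its first coordinate satisfies

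$$\nabla\beta_1^\top\Sigma\nabla\beta_1\le\sigma^2(\theta)/(1-\eta). \tag{A.13}$$

**Step 2: coarse information about $\lambda$.** Let $\Gamma(\theta)\in[0,1]^{d-1}$ be the vector of successive conditional distribution functions of $\lambda$ under the density $\pi(\psi,\cdot)\sigma(\psi,\cdot)/v(\psi)$. It sends that density to the uniform one (Rosenblatt, 1952). Extend $\Gamma$ smoothly to $\mathbb R^d$.

Take a finite smooth partition of unity $\{\bar\chi_l\}$ on $\mathbb R^{d-1}$, of product form, that is fine on the unit cube. Let $m_l>0$ be the integral of $\bar\chi_l$ over the cube. Put $\chi_l=\bar\chi_l\circ\Gamma$ and $\pi_l(\psi)=\int\pi\chi_l\,d\lambda$. For $d=1$ use the single function $\chi_1=1$.

We have $\int\pi\sigma\chi_l\,d\lambda=m_lv(\psi)$. Let $\mathcal E_l\subset\Theta$ be the set where $\Gamma$ is within a small fixed distance of the support of $\bar\chi_l$. By uniform continuity, a sufficiently fine partition gives

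$$(1+\eta)^{-1}\le\frac{\pi_l(\psi)\sigma(\theta)}{m_lv(\psi)}\le1+\eta\qquad\text{on }\mathcal E_l. \tag{A.14}$$

Compute cell frequencies $\tilde p$ from the first $\lceil\eta n\rceil$ observations, and draw $l$ with probability $\chi_l(\beta(\tilde p))$. The sampling probability $\chi_{l,n}(\theta)$ is a Bernstein polynomial of a fixed smooth function, evaluated at $p(\theta)$. It converges uniformly to $\chi_l$, and its derivatives of each order are bounded in $n$. By Hoeffding's inequality it is exponentially small off $\mathcal E_l$.

Choose a smooth $\omega(\psi)\ge(1+3\eta)v(\psi)$ that equals $\omega_0=(1+4\eta)v^*$ on a neighbourhood of $K$. Define $g_{l,n}$ by

$$g_{l,n}'(\psi)=\frac1{m_l\,\omega(\psi)}\int_\Lambda\pi\chi_{l,n}\,d\lambda,$$

and extend it to $\mathbb R$ with derivatives bounded in $n$. Apply Lemma 2 to the remaining $n_2$ observations, with $G=(n/n_2)^{1/2}g_{l,n}\circ\beta_1$ and $\mathcal P=p(\mathcal E_l)$. By (A.13) and (A.14),

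$$\sqrt V\le\frac{1+\eta}{(1-\eta)(1+3\eta)}+o(1),$$

and the constant is less than one for $\eta<1/3$. Report $T_n=(l,Y)$.

For any prescribed $r$, the law of $T_n$ is within $\delta_n=Cn^{-r}$ in total variation, uniformly on $\Theta$, of the ideal model

$$P_\theta(l)=\chi_{l,n}(\theta),\qquad Y\mid l\sim N(u,1),\qquad u=\sqrt n\,g_{l,n}(\psi).$$

**Step 3: the posterior.** In the ideal model the joint density of $(l,u)$ is $m_l\omega/\sqrt n$. It is constant within distance $2c\sqrt n$ of the image of $K$. For $\psi\in K$ and $|Y-u|\le c\sqrt n$, the ideal posterior of $u$ is thus $N(Y,1)$ up to an exponentially small error in total variation. This has three consequences in the ideal model:

- Outside an exponentially unlikely event, $F(\psi|T_n)$ is exponentially close to the uniform variable $\Phi(u-Y)$.
- $\sqrt nR_\alpha\to\sum_lm_l\omega_0\phi(z_\alpha)=\omega_0\phi(z_\alpha)$, uniformly in $\alpha$ and on $K$, by (A.7).
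- $\sqrt n(E[\psi|T_n]-\psi)=(Y-u)/g'_{l,n}(\psi)+o_P(1)$. By (A.14), $1/g'_{l,n}=(1+O(\eta))\sigma(\theta)v^*/v(\psi)$ on $\mathcal E_l$.

It remains to pass to the actual model. The two joint laws of $(\theta,T_n)$ are within $\delta_n$, so the risks differ by at most $\delta_n$. The total variation distance between the two posteriors has mean at most $2\delta_n$ under the ideal marginal law of $T_n$.

For $\psi\in K$ and $|Y-u|\le c\sqrt n$, the ideal sampling density is at most $C\sqrt n$ times the ideal marginal density. Under either sampling law, the posterior distance therefore has mean $O(\sqrt n\delta_n)$, uniformly on $K\times\Lambda$. Since $\Theta_1$ is bounded, the same bound holds for the difference of posterior means.

By Markov's inequality, the actual distribution function of $F(\psi|T_n)$ is uniformly within $O(n^{1/4}\delta_n^{1/2})$ of the uniform one. Since

$$\{F(\psi|T_n)<\alpha\}\subset\{\psi\le q_\alpha\}\subset\{F(\psi|T_n)\le\alpha\},$$

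this also bounds the coverage error. Letting $r\to\infty$ and $\eta\to0$ slowly enough proves the theorem. ∎

### Proof of Theorem 4

First let $d=1$, $x_n\in K$ and $\sigma_n\to0$. Let $L_n(h)$ be the likelihood ratio of $x_n+h\sigma_n$ to $x_n$. Suppose that under $x_n$, for each $h$,

$$L_n(h)=\exp(h\zeta_n-h^2/2)+o_P(1),\qquad\zeta_n\to_DN(0,1).$$

For fixed $b,M>0$, every test has risk (2.2) at $x_n$ of at least

$$\sigma_n\{\pi(x_n)+o(1)\}\,E_{x_n}\min\Big\{(1-\alpha)\int_{-b}^0(L_n\wedge M)\,dh,\ \alpha\int_0^b(L_n\wedge M)\,dh\Big\}.$$

Let $n\to\infty$, using bounded convergence, and then let $b,M\to\infty$. Since $\int_0^\infty e^{hy-h^2/2}dh=\Phi(y)/\phi(y)$, the expectation tends to the integral in (A.7), at level $\alpha$. Uniformly over summaries,

$$R_\alpha(x_n)\ge(1+o(1))\,\phi(z_\alpha)\,\pi(x_n)\,\sigma_n. \tag{A.15}$$

Differentiability in quadratic mean gives the required expansion with $x_n=x$ and $\sigma_n=\sigma(x)/\sqrt n$.

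For $d>1$, put $a(\lambda)=I^{-1}(1,0,\dots,0)^\top/\sigma$, evaluated at $(x,\lambda)$. Then $a_1=\sigma$ and $a^\top Ia=1$. Change variables in (2.2) to $\theta=(x,\lambda)+ha(\lambda)/\sqrt n$. For bounded $h$ and $\lambda$ in a compact subset of the interior of $\Lambda$, this map is eventually injective, with Jacobian $(1+o(1))\sigma/\sqrt n$. Apply the preceding argument on each line and use Fatou's lemma.

In both cases, $\liminf_n\sqrt nR_\alpha(x)\ge\phi(z_\alpha)v(x)$ for all summaries. The full sample has no larger risk than any summary. Applying Theorem 2(iii) or 3(iii) to intervals shrinking to $x$ gives the reverse bound and proves (i).

Under the hypothesis of (ii), Lemma 1 shows that $R_\alpha$ varies by $o(n^{-1/2})$ on $K$. Apply the lower bound at a maximizer of $v$. ∎

### Proof of Theorem 5

At first let $S=S_n\to\infty$ with $S^2/n\to0$. Write $\sigma=\sigma_{n,S}(\rho)$, $H=n^2/S^2$ and $\Delta_t=\sum_{i\le t}y_{i-1}^2$.

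**Step 1: the observed information.** We claim that, for all $\rho$ and all $\zeta\ge0$,

$$E_\rho\exp(-\zeta\sigma^2\Delta_n)\le(1+8\zeta/S^2)^{-(S^2-1)/8}. \tag{A.16}$$

Let $\rho_*>0$ solve $1-\rho_*^2=S^2/n$, and suppose first that $|\rho|\le\rho_*$. Then $\sigma^2\Delta_n$ has the law of $\sum_i\nu_iN_i^2$, with independent standard normal $N_i$, where

$$\sum_i\nu_i=\frac1n\sum_{t=0}^{n-1}(1-\rho^{2t})\in[1-S^{-2},1],\qquad0\le\nu_i\le\frac{\sigma^2}{(1-|\rho|)^2}\le\frac4{S^2}.$$

The Laplace transform is $\prod_i(1+2\zeta\nu_i)^{-1/2}$, and concavity of the logarithm gives (A.16).

For any $\rho$, integrating out $y_{n-1},\dots,y_1$ in turn gives

$$E_\rho e^{-\zeta\Delta_n/2}=\prod_{i=1}^{n-1}(1+\zeta_i)^{-1/2},\qquad\zeta_1=\zeta,\qquad\zeta_{i+1}=\zeta+\frac{\rho^2\zeta_i}{1+\zeta_i}.$$

This decreases in $|\rho|$. Since $\sigma$ is constant for $|\rho|\ge\rho_*$, (A.16) holds there too.

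**Step 2: a stopped experiment.** We stop reading the data when the information reaches $H$, as in Borisov and Konev (1977) and Lai and Siegmund (1983). Put $\gamma_t=1$ while $\Delta_t\le H$. At the first $t$ with $\Delta_t>H$, put $\gamma_t=(H-\Delta_{t-1})/y_{t-1}^2$. Thereafter put $\gamma_t=0$. Define

$$\tilde y_t=\gamma_ty_t+\{\gamma_t(1-\gamma_t)\}^{1/2}N_t .$$

Given the past, $\tilde y_t$ is $N(\gamma_t\rho y_{t-1},\gamma_t)$. Whenever $\gamma_t>0$, all earlier $\tilde y_i$ equal $y_i$. The likelihood ratio of $\rho+h$ to $\rho$ based on $\tilde y$ is therefore $\exp(h\tilde M-h^2\tilde\Delta/2)$, where

$$\tilde\Delta=\Delta_n\wedge H,\qquad\tilde M=\sum_ty_{t-1}(\tilde y_t-\gamma_t\rho y_{t-1}).$$

The following statements are uniform in $\rho$. The variable $\sigma^2\tilde\Delta$ has mean at most one and bounded positive moments: it is at most $\sigma^2\Delta_n$ when $|\rho|\le\rho_*$, and at most one otherwise. It is also at least $\min(1,\sigma^2\Delta_n)$. By (A.16) and Chernoff's bound, it tends to one in probability. Integrating (A.16) against $\zeta^{p-1}d\zeta$ shows that each negative moment is bounded for large $n$.

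The martingale $\tilde M$ has conditionally normal increments, so it can be represented as a Brownian motion stopped at $\tilde\Delta$. Hence $\sigma\tilde M\to_DN(0,1)$, with bounded moments by the Burkholder–Davis–Gundy inequality.

Let $\tilde\rho$ be $\sum_ty_{t-1}\tilde y_t/\tilde\Delta=\rho+\tilde M/\tilde\Delta$, truncated to a compact interval $\Theta'\subset(-1,\infty)$ whose interior contains $\Theta$. Then $(\tilde\rho-\rho)/\sigma$ converges to $N(0,1)$, with all moments, uniformly on $\Theta$.

**Step 3: Assumption 1.** For part (i) take $s=\sigma$, so that $w$ is constant. For part (ii) put $Q=4S$ and take

$$s(\rho)=\frac Qn\,b\Big(\frac{n(1-\rho)}{Q^2}\Big),\qquad
b(x)=\begin{cases}(1+e^{4x})/4,&x\le0,\\ x+1/2,&0\le x\le1/2,\\ \sqrt{2x},&x\ge1/2.\end{cases}$$

Here $0\le b'\le1$, and $bb'$ is Lipschitz and at most one. With $w=\pi_0s$,

$$\dot w/w=-b'/Q,\qquad\ddot w/w=(bb')'/Q^2. \tag{A.17}$$

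In both cases $\sigma\le s\le C\sigma$ on $\Theta'$, $s\ge S/n$, and $|\dot s|=|s\,ds/d\rho|\le1/n$. Thus $|s(u')/s(u)-1|\le|u'-u|/S$. Since also $s=O(n^{-1/2})$, Assumption 1(iii) holds.

Set $Y_n=g_n(\tilde\rho)+\{1-\sigma^2(\tilde\rho)/s^2(\tilde\rho)\}^{1/2}N$. Both $s^2$ and $\sigma^2$ are Lipschitz in $\rho$ with constant $2/n$. Their relative variation between $\rho$ and $\tilde\rho$ is therefore $O_P(1/S)$, which gives $Z_n\to_DN(0,1)$ uniformly.

For the moments, note that $s$ is bounded above and below by constant multiples of

$$\bar s(\rho)=\{(1-\rho)_+/n+S^2/n^2\}^{1/2}.$$

Put $a=|\tilde\rho-\rho|/\bar s(\rho)$. The integral of $1/\bar s$ between $\rho$ and $\tilde\rho$ is at most $2a$, unless $\rho<1<\tilde\rho$. In that case the part beyond $1$ adds at most $a\,n\bar s(\rho)/S$, and

$$n\bar s(\rho)=\frac{1-\rho}{\bar s(\rho)}+\frac{S^2}{n\bar s(\rho)}\le a+S.$$

So $|g_n(\tilde\rho)-g_n(\rho)|\le C(a+a^2)$, and Assumption 1(i) holds.

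Finally, let $m(\rho)=E_\rho h(Y_n)$ with $|h|\le1$. The stopped likelihood gives

$$|m'|\le E_\rho|\tilde M|\le1/\sigma,\qquad|m''|\le E_\rho|\tilde M^2-\tilde\Delta|\le2/\sigma^2 .$$

Hence $\ddot m=s^2m''+\dot s\,m'$ is bounded, and Assumption 1(ii) holds.

**Step 4: part (i).** Suppose that for every integer $S$ the assertion fails for infinitely many $n$. Choose increasing sample sizes $n_S\ge S^3$ at which it fails. Steps 1–3 apply along this sequence. Theorem 1, with $4\eta<\epsilon$, gives exact coverage for large $S$. It also gives (5.2), by (3.2) and the uniform convergence of $Z_n$ to $N(0,1)$ in $W$. This is a contradiction.

**Step 5: part (ii).** Apply Theorem 1 with the single level $\alpha$ and $Q=c_1/\epsilon_n$. The conditions on $\epsilon_n$ ensure that $S\to\infty$ and $S^2/n\to0$. By (3.1) and (A.17),

$$\sup_K|C_\alpha-\alpha|\le\epsilon_n,\qquad R_\alpha(1)=\frac{c_1\pi_0Q}{2n}=\frac{\pi_0c_1^2}{2n\epsilon_n}.$$

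Letting $\eta\downarrow0$ proves the upper bound in (5.3).

For the lower bound put $\delta_n=\phi(z_\alpha)^2/(2n\epsilon_n^2)$ and $x_n=1-\delta_n$. Then $\delta_n\to0$ and $n\delta_n\to\infty$. Let $\sigma_n^2=(1-x_n^2)/n$. Step 1, with $S^2=n(1-x_n^2)$, shows that $\sigma_n^2\Delta_n\to1$ in probability under $x_n$. The full log likelihood is quadratic, and its score is a Brownian motion stopped at $\Delta_n$. So (A.15) applies.

By Lemma 1, any summary with coverage error at most $\epsilon_n$ on $K$ satisfies

$$R_\alpha(1)\ge R_\alpha(x_n)-\pi_0\epsilon_n\delta_n\ge(1+o(1))\pi_0\phi(z_\alpha)\sqrt{2\delta_n/n}-\pi_0\epsilon_n\delta_n=(1+o(1))\frac{\pi_0\phi(z_\alpha)^2}{2n\epsilon_n}.$$

This proves (5.3). ∎
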